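# Sharp Thresholds for Extra Knots in Maximum Penalized Likelihood Estimates of Probability Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Montricher, Tapia and Thompson proved that on a finite interval the likelihood, penalized by the squared $L^2$ norm of the $s$th derivative, has a unique maximizing density in $H_0^s$. Where this density is positive, it is a spline whose knots are exactly the sample points. We remove the restriction on the domain and determine, for several classes of sampling densities, when the positivity proviso is met.

For any open subset of $\mathbb R^d$ and integer $s>d/2$ we give a necessary and sufficient condition for existence. It holds on every interval, finite or not.

Now let the sample be drawn independently from a density $f$ on a finite interval, and keep the penalty weight fixed. Suppose $f$ is continuous and positive inside the interval and behaves like a nonnegative power of the distance at each end, the larger exponent being $\gamma$. Then the probability of having no extra knots tends to one if and only if $\gamma<s-\frac12$. It tends to zero for every density $f\in H_0^s$.

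For weights $Nh^{2s}/2$ with $h\to0$ and $Nh^d\to\infty$, we find the threshold in $h$ when $\gamma<s$. For bounded, continuous and positive $f$ it lies at $Nh^d\asymp\log N$, and an entropy minimization gives the sharp constant. This holds on interior compact sets in every dimension, and up to the endpoints when $d=1$ and $\gamma=0$.

## 1. Introduction.

Fix an open set $\Omega\subset\mathbb R^d$, an integer $s>d/2$, sample points $x_1,\dots,x_N\in\Omega$ and a weight $\alpha>0$. Members of $H_0^s(\Omega)$ are extended by zero to continuous functions on $\mathbb R^d$. With $D^s$ the tensor of derivatives of order $s$, put

$$\langle u,w\rangle=\int D^su\cdot D^sw,\qquad \|u\|^2=\langle u,u\rangle,\qquad L=(-\Delta)^s,\qquad h=(2\alpha/N)^{1/(2s)}.$$

Our subject is the problem

$$\begin{gathered}\text{maximize }\prod_{i=1}^Nv(x_i)\,\exp(-\alpha\|v\|^2);\ \text{ subject to}\\ v\in H_0^s(\Omega),\quad \int v=1,\quad v\ge0.\end{gathered}\tag{1.1}$$

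Its solution $v$ is called the *estimate*.

For a finite interval and $\alpha=1$, de Montricher, Tapia and Thompson [5, Theorem 2.5] showed in 1975 that the estimate exists and is unique. They also showed that on any interval *where it is positive* it is a polynomial spline of degree $2s$ and class $C^{2s-2}$, with knots exactly at the sample points. This leaves two questions. Their existence proof needs integration to be a continuous functional, which fails on infinite intervals. More importantly, their theorem does not say whether the estimate is positive. If it is not, the constraint can create extra knots at unknown positions.

Good and Gaskins [7] introduced roughness penalties for the likelihood in 1971. Scott, Tapia and Thompson [9] proved in 1980 that a discretized estimator is consistent. Klonias [8] in 1982 and Eggermont and LaRiccia [6] in 1999 obtained rates for the first Good–Gaskins estimator, and Silverman [10] in 1982 penalized the logarithm of the density. These two estimators are automatically positive. In 2026 Arai and Kitahara [1] treated the exact nonnegativity constraint in spline smoothing computationally. We know of no earlier result deciding when this constraint is active in (1.1) for a random sample.

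In Section 2 we settle existence for every $\Omega$ and prove a local bound. In Section 3 we study a limiting equation, which defines a constant $I_*=I_*(s,d)\in(0,\infty)$.

Sections 4 and 5 concern independent samples from a bounded density $f$, with $h\to0$ and $Nh^d\to\infty$, and with $\Omega$ bounded or equal to $\mathbb R^d$. On an interior compact region $K$ near which $f$ is continuous and positive, extra knots disappear at the threshold

$$I_*\,Nh^d\,(\min\nolimits_K f)^{1+d/(2s)}=\log N$$

(Theorem 4.4). For a class of light-tailed densities that includes the normal, and under mild further conditions on $h$, we find the asymptotically exact level of $f$ at which extra knots begin (Theorem 4.5). Section 5 returns to the finite interval and includes its endpoints. It ends with the criterion $\gamma<s-\frac12$ for the estimator of [5] (Theorem 5.5). In particular, when $f$ belongs to the space over which that estimator maximizes, extra knots occur with probability tending to one.

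Several tools are borrowed. Local energy estimates were used to prove vanishing of solutions of higher order problems by Bernis [2]. The entropy description of empirical increments when $Nh^d\asymp\log N$ is due to Deheuvels and Mason [4], and to Varron [11] in several dimensions. We prove the variant that we need. We also use exponential weights in the manner of Agmon and an identity of Pohozaev type.

## 2. Existence and a Local Bound.

Write $B_r(y)$ for an open ball and $B_r=B_r(0)$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. The letters $C,c$ denote positive constants that may change from line to line.

We need three standard inequalities. On a ball $B$ of radius $r$, the Sobolev inequality gives

$$\sup_B|u|+r^{1/4}[u]_{C^{0,1/4}(B)}\le C\Big(r^{-d}\int_B|u|+r^{s-d/2}\|D^su\|_{L^2(B)}\Big).\tag{2.1}$$

In particular $\|u\|_{H^s}\le C(\|u\|+\int|u|)$. If $\zeta>0$ is smooth and $|D^j\zeta|\le\varepsilon\zeta$ for $1\le j\le s$, where $\varepsilon\le1$, then Leibniz's rule gives

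$$\langle u,\zeta^2u\rangle\ge\|\zeta u\|^2-C\varepsilon\|\zeta u\|_{H^s}^2.\tag{2.2}$$

Finally, if $0\le\zeta\le1$ is a compactly supported cutoff with $|D^j\zeta|\le Cr^{-j}$, then

$$\langle u,\zeta^{2s}u\rangle\ge\tfrac12\int\zeta^{2s}|D^su|^2-Cr^{-2s}\int_{\operatorname{supp}\zeta}u^2.\tag{2.3}$$

To check (2.3), scale to $r=1$ and put $n_j^2=\int_{\operatorname{supp}\zeta}\zeta^{2j}|D^ju|^2$. The left side is at least $n_s^2-Cn_s\sum_{j<s}n_j$. Integration by parts gives $n_j^2\le Cn_{j-1}(n_j+n_{j+1})$ for $0<j<s$, whence $\sum_{j<s}n_j\le\varepsilon n_s+C_\varepsilon n_0$.

Let $\mathcal C$ be the cone of nonnegative integrable members of $H_0^s(\Omega)$, and define

$$\kappa(\Omega)=\inf\Big\{\|w\|:w\in\mathcal C,\ \int w=1\Big\},\qquad J(u)=\sum_i\log u(x_i)-\|u\|^2.$$

Since $J$ is strictly concave where finite, it has at most one maximizer $u_*$ in $\mathcal C$. Put $\alpha_*=(\int u_*)^2$ if $u_*$ exists, and $\alpha_*=\infty$ otherwise.

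**Theorem 2.1.** *Problem (1.1) has at most one solution. It has one if and only if $\kappa(\Omega)>0$ or $\alpha\le\alpha_*$. This condition holds for all samples and all $\alpha$ when $\Omega$ has finite measure, is a half-space, or is $\mathbb R^d$.*

**Proof.** With $t=\sqrt\alpha$ and $u=tv$, the problem is to maximize $J$ on $\{u\in\mathcal C:\int u=t\}$. Strict concavity gives uniqueness.

On the larger set $\{u\in\mathcal C:\int u\le t\}$, maximizing sequences are bounded in $H^s$ by (2.1). A subsequence converges weakly and locally uniformly, so Fatou's lemma yields a maximizer $u_t$. If $\int u_t<t$, concavity shows that $u_t$ maximizes $J$ on all of $\mathcal C$, and then $\alpha>\alpha_*$. Hence $u_t$ solves the problem when $\alpha\le\alpha_*$.

Suppose $\kappa(\Omega)>0$, and take a maximizing sequence of mass $t$. It is bounded in $H^s$. If it were not tight, cutting its members off to distant annuli would give $w_1,w_2,\ldots\in\mathcal C$ with disjoint supports, $\|w_j\|\le C$ and $\int w_j\ge c$. The sum of the first $k$, normalized to mass one, would have norm $O(k^{-1/2})$. This contradicts $\kappa(\Omega)>0$. So a subsequential limit has mass $t$ and is a solution.

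Suppose $\kappa(\Omega)=0$ and $\alpha>\alpha_*$. Choose densities $w_n\in\mathcal C$ with $\|w_n\|\to0$. The functions $u_*+(t-\int u_*)w_n$ have mass $t$, and their values of $J$ tend to $J(u_*)$. Only $u_*$ attains that value, so there is no solution.

If $|\Omega|<\infty$, every density has supremum at least $1/|\Omega|$, and (2.1) with large $r$ gives $\kappa(\Omega)>0$. For $\Omega=\mathbb R^d$ put $p=1$, and for a half-space put $p(x)=\operatorname{dist}(x,\Omega^c)^s$. Let $\phi=p\,\chi(\cdot/R)\in\mathcal C$. If $u_*$ existed, we would have

$$\sum_i\frac{\phi(x_i)}{u_*(x_i)}\le2\langle u_*,\phi\rangle=2\int_\Omega u_*L\phi=O(R^{-s}),$$

which fails for large $R$. Thus $\alpha_*=\infty$ in both cases. ∎

**Remark.** Existence fails for large $\alpha$ on the strip $\mathbb R\times(0,1)$. Averaging disjoint translates shows that $\kappa=0$. By Poincaré's inequality, $J$ has a maximizer $u$ among all nonnegative members of $H_0^s$. It satisfies $2\langle u,\zeta^2u\rangle=\sum\zeta(x_i)^2$ for $\zeta=(n^{-1}+e^{-\varepsilon\sqrt{1+|x|^2}})^{-1}$. For small $\varepsilon$, (2.2) bounds $\zeta u$ in $L^2$ uniformly in $n$. Hence $u$ is integrable and $\alpha_*<\infty$.

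Let $P_N=N^{-1}\sum\delta_{x_i}$.

**Proposition 2.2.** *Let $v$ solve (1.1) and put $\lambda=1-h^{2s}\|v\|^2$. Then*

$$h^{2s}\langle v,w\rangle+\lambda\int w\ge\int\frac wv\,dP_N\qquad(w\in\mathcal C).\tag{2.4}$$

*Equality holds for $w=\eta v$ with $\eta\in C_c^\infty(\mathbb R^d)$. The distribution $\mu=h^{2s}Lv+\lambda-v^{-1}P_N$ is a nonnegative measure in $\Omega$, carried by $\{v=0\}$.*

**Proof.** For a density $w$, differentiate $\int\log v\,dP_N-\frac12h^{2s}\|v\|^2$ along the segment from $v$ to $w$. This gives (2.4), which extends to $\mathcal C$ by homogeneity and is an equality at $w=v$. For the other assertions insert $w=(1\pm t\eta)v$, then nonnegative test functions, and finally $w=v\pm t\phi$ with $\phi\in C_c^\infty(\{v>0\})$ and $t$ small. ∎

Put $Z=\operatorname{supp}\mu\subset\{v=0\}\cap\Omega$. We say that the estimate has *extra knots* in a set if $Z$ meets that set. In $\Omega\setminus Z$,

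$$h^{2s}Lv=-\lambda+\frac1N\sum_i\frac{\delta_{x_i}}{v(x_i)},$$

so the singularities of $v$ there are exactly the sample points. When $d=1$, this says that $v$ is there a $C^{2s-2}$ spline of degree at most $2s$, and exactly $2s$ if $\lambda\ne0$. Conversely, if $v$ is a polynomial on each interval cut out by the sample, then $\mu$ is absolutely continuous and carried by a finite set, so $Z=\emptyset$. The terminology therefore agrees with the usual one.

**Lemma 2.3.** *Let $V\in H^s_{\rm loc}(\mathbb R^d)$ be bounded and nonnegative, let $\lambda\ge\frac12$, and let $\nu\ge0$ be a Radon measure with*

$$\langle V,\eta V\rangle+\lambda\int\eta V=\int\eta\,d\nu\qquad(\eta\in C_c^\infty(\mathbb R^d)).\tag{2.5}$$

*Then*

$$\int_{B_{r/2}(y)}(|D^sV|^2+V)\le C\Big(\nu(B_r(y))+r^{-2s}\int_{B_r(y)}V^2\Big).\tag{2.6}$$

*Moreover there is $\delta=\delta(s,d)>0$ with the following property. If $\nu(B_r(y))\le\delta r^{2s+d}$ for all $r\ge r_0>0$, then $V\le r_0^{2s}$ on $B_{r_0}(y)$.*

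**Proof.** Inequality (2.6) follows from (2.3) and (2.5). Put $\omega(r)=r^{-2s}\sup_{B_r(y)}V$. Suppose $\omega(r)\le\varepsilon$ and $\nu(B_r(y))\le\varepsilon^2r^{2s+d}$. The right side of (2.6) is then at most $C\varepsilon^2r^{2s+d}$. Applying (2.1) on balls of radius $\theta r$, with $\theta\le\frac14$, gives

$$\omega(r/4)\le C(\theta^{-d}\varepsilon^2+\theta^{s-d/2}\varepsilon).$$

Choose first $\theta$ and then $\varepsilon<1$ so that the right side is at most $\varepsilon$, and set $\delta=\varepsilon^2$. Since $V$ is bounded, $\omega(4^kr_0)\le\varepsilon$ for large $k$. Downward induction gives $\omega(r_0)\le\varepsilon$. ∎

The number $\delta$ keeps this meaning below.

## 3. The Limiting Problem.

Let $\Phi(g)=g\log g-g+1$. For a Radon measure $\nu\ge0$ on $\mathbb R^d$, put $I(\nu)=\int\Phi(g)\,dy$ if $\nu=g\,dy$, and $I(\nu)=\infty$ otherwise. We use the standard dual formula

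$$I(\nu)=\sup_{p\in C_c}\Lambda_p(\nu),\qquad\Lambda_p(\nu)=\int p\,d\nu-\int(e^p-1)\,dy.\tag{3.1}$$

It shows that $I$ is lower semicontinuous under vague convergence. If $I(\nu)\le\beta$, then

$$\nu(B)\le\beta+2|B|,\qquad|\{g<\tfrac12\}|\le\beta/\Phi(\tfrac12),\tag{3.2}$$

the first bound following from $g\le\Phi(g)+e-1$.

A *profile* is a pair $(V,\nu)$ in which $V\in H^s_{\rm loc}(\mathbb R^d)$ is bounded and

$$V\ge0,\qquad\sigma_V:=LV+1\ge0,\qquad V\sigma_V=\nu.$$

Mollification gives $\langle V,u\rangle+\int u=\int u\,d\sigma_V$ for compactly supported $u\in H^s$. Hence (2.5) holds with $\lambda=1$. By Lemma 2.3 and (3.2), profiles with $I(\nu)\le\beta$ satisfy

$$\sup V+\sup_y\|V\|_{H^s(B_1(y))}\le M(\beta).\tag{3.3}$$

The constant in our thresholds is

$$I_*=\inf\{I(\nu):(V,\nu)\text{ is a profile and }V\text{ has a zero}\}.$$

**Lemma 3.1.** *Let $(V_n,\nu_n,\lambda_n)$ satisfy the hypotheses of Lemma 2.3, with $\lambda_n\to1$ and $\nu_n\to\nu$ vaguely. Suppose that, for a fixed $r_1$,*

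$$\nu_n(B_{2r})\le\delta r^{2s+d}\qquad(r\ge r_1).\tag{3.4}$$

*Suppose also that $LV_n+\lambda_n\ge0$ and $V_n(LV_n+\lambda_n)=\nu_n$ hold eventually on each relatively compact open subset of an open set $X$.*

*Then a subsequence converges locally uniformly on $\mathbb R^d$ to some $V\in H^s_{\rm loc}$ with $LV+1\ge0$ and $V(LV+1)=\nu$ in $X$. Furthermore,*

$$V(y)\le r_0^{2s}\quad\text{if }\ \nu(B_{2r}(y))\le\tfrac12\delta r^{2s+d}\ \text{ for all }r\ge r_0>0.\tag{3.5}$$

*In particular, $(V,\nu)$ is a profile if $X=\mathbb R^d$ and $I(\nu)<\infty$.*

**Proof.** Lemma 2.3 bounds $V_n$ locally in $L^\infty$ and in $H^s$, so (2.1) gives a convergent subsequence. In $X$ the nonnegative measures $LV_n+\lambda_n$ converge as distributions, hence vaguely. Their products with $V_n$ therefore converge too.

Under the hypothesis of (3.5), we have $\nu_n(B_r(y))\le\delta r^{2s+d}$ for all $r\ge r_0$ once $n$ is large. For $r\ge\max(r_1,|y|)$ this follows from (3.4). For smaller $r$, apply vague convergence to finitely many closed balls of radii $(3/2)^kr_0$. Lemma 2.3 now gives (3.5), and the last assertion follows from (3.2). ∎

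**Lemma 3.2.** *Let $(V,\nu)$ be a profile and $0\le\psi\in C_c^\infty$. Put $W=V-\psi$ and $\nu'=W_+\sigma_V$, and suppose $I(\nu),I(\nu')\le\beta$. If $(U,\nu')$ is a profile with $\sigma_U(\{W<0\})=0$, then*

$$\sup|U-W|\le C(\beta)\|\psi\|.$$

**Proof.** Put $w=U-W$ and write $\nu'=g\,dy$. On $\{U>0,W>0\}$,

$$w(\sigma_U-\sigma_V)=-\frac{w^2}{UW}\,\nu'.$$

On the complement $\nu'$ vanishes, and each term of

$$w(\sigma_U-\sigma_V)=U\sigma_U+W\sigma_V-U\sigma_V-W\sigma_U$$

is nonpositive, the last by hypothesis. Since $Lw=\sigma_U-\sigma_V+L\psi$, we obtain

$$\langle w,\eta w\rangle+M(\beta)^{-2}\int\eta w^2g\le\langle\psi,\eta w\rangle\qquad(0\le\eta\in C_c^\infty).$$

By (3.3) this extends to $\eta=\zeta^2$ with $\zeta=\exp(-\varepsilon\sqrt{1+|y-y_0|^2})$. For $u=\zeta w$, (2.2) then gives

$$\|u\|^2+M(\beta)^{-2}\int u^2g\le C\varepsilon\|u\|_{H^s}^2+C\|\psi\|\,\|u\|_{H^s}.\tag{3.6}$$

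By (3.2) and (2.1), for every $r>0$,

$$\int u^2\le2\int u^2g+C\beta\Big(r^{-d}\int u^2+r^{2s-d}\|u\|^2\Big).$$

Taking $r$ large shows that the left side of (3.6) is at least $c(\beta)\|u\|_{H^s}^2$. With $\varepsilon$ small in terms of $\beta$, we conclude that $|w(y_0)|\le C\|u\|_{H^s}\le C(\beta)\|\psi\|$. ∎

**Proposition 3.3.** $0<I_*<\infty$.

**Proof.** For large $R$, the function $V=1-\chi(\cdot/R)$ satisfies $|LV|\le1$ and has a zero. The density $V(LV+1)$ is bounded and equals one outside a ball. Thus $I_*<\infty$.

If $I_*=0$, translation gives profiles with $V_n(0)=0$ and $I(\nu_n)\to0$. By (3.2), lower semicontinuity and Lemma 3.1, there is a profile $(U,dy)$ with $U(0)=0$. But Lemma 3.2, with $V=1$ and $\psi=0$, gives $U=1$. ∎

A zero of a limit need not come from zeros of the approximating functions. The next result shows that an arbitrarily small additional cost in entropy forces the constraint to be active.

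**Proposition 3.4.** *For every $\beta>I_*$ there are a measure $\nu'$ with $I(\nu')<\beta$ and a bounded open set $O$ with $\nu'(O)=0$, such that every profile $(U,\nu')$ has $\sigma_U(O)>0$.*

**Proof.** Choose a profile $(V,g\,dy)$ with $V(0)=0$ and entropy less than $\beta$. Since $2s>d$, we can fix $R$ with $C(\beta)R^{d/2-s}\|\chi\|<1$. For $t>0$ put

$$\psi=t\chi(\cdot/R),\qquad W=V-\psi,\qquad\nu'=W_+\sigma_V,\qquad O=\{W<0\}.$$

The density $g_t$ of $\nu'$ equals $g$ outside a fixed ball and increases to $g$ almost everywhere as $t\downarrow0$. Since $\Phi(g_t)\le1+\Phi(g)$, dominated convergence gives $I(\nu')<\beta$ for small $t$. If a profile $(U,\nu')$ had $\sigma_U(O)=0$, Lemma 3.2 would give

$$t\le U(0)-W(0)\le C(\beta)\,tR^{d/2-s}\|\chi\|<t.\qquad∎$$

**Remark.** We have no closed form for $I_*$. When $s=d=1$, take $V=y^2/2$ for $|y|\le\sqrt{2/e}$, and continue it evenly, increasing to $1$, by $\frac12V'^2=V-1-\log V$. This profile shows that $I_*(1,1)\le2\sqrt{2/e}$.

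## 4. Extra Knots in the Interior.

From now on $\Omega$ is bounded or equal to $\mathbb R^d$. The $x_i$ are independent with a bounded density $f$ that vanishes outside $\Omega$. The weights $\alpha=\alpha_N$ are nonrandom and satisfy

$$h\to0,\qquad Nh^d\to\infty.\tag{4.1}$$

Every fixed $\alpha$ satisfies (4.1). We write *w.h.p.* for "on events whose probability tends to one."

**Lemma 4.1.** *The multiplier $\lambda$ tends to $1$ in probability.*

**Proof.** Put $\theta=h^s\|v\|$, so that $\lambda=1-\theta^2$. Fix $t>0$ and a density $w\in C_c^\infty(\Omega)$ with support $S$. With $\phi=w/(v+t)$, (2.4) gives

$$\theta^2\le\theta h^s\|w\|+1-\int\phi\,dP_N.\tag{4.2}$$

In particular $\theta\le2$ for large $N$.

Take a grid of mesh $\rho$, where $\rho/h\to0$ and $N\rho^d\to\infty$, and let $Q$ run over its cubes meeting $S$. With $P=f\,dx$,

$$\Big|\int\phi\,d(P_N-P)\Big|\le C\sum_Q|P_N(Q)-P(Q)|+C\sum_Q|Q|\big(\rho+\operatorname{osc}_Qv\big).$$

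The first sum has expectation $O((N\rho^d)^{-1/2})$. Apply (2.1) on $B_h(x)$ for $x\in Q$, integrate in $x$, and use the Cauchy–Schwarz inequality. This gives $\sum|Q|\operatorname{osc}_Qv\le C(\rho/h)^{1/4}(1+\theta)$. Hence $\int\phi\,dP_N=\int\phi f+o_P(1)$. Finally,

$$\int\phi f\ge\frac{(\int\sqrt{wf})^2}{1+t|S|},$$

and the right side can be made arbitrarily close to one by the choice of $w$ and $t$. Now (4.2) gives $\theta\to0$ in probability. ∎

Given a centre $z$ and a level $\tau>0$, define

$$\begin{gathered}\ell=h\tau^{1/(2s)},\qquad m=N\tau\ell^d,\qquad\nu_z=\frac1m\sum_i\delta_{(x_i-z)/\ell},\\ V_z(y)=\frac{v(z+\ell y)}\tau,\qquad f_z(y)=\frac{f(z+\ell y)}\tau.\end{gathered}\tag{4.3}$$

By Proposition 2.2, $(V_z,\nu_z,\lambda)$ satisfies (2.5). In the rescaled domain we also have $LV_z+\lambda\ge0$ and $V_z(LV_z+\lambda)=\nu_z$. For bounded $p$ of compact support, independence gives

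$$E\exp\Big(m\int p\,d\nu_z\Big)\le\exp\Big(m\int(e^p-1)f_z\Big).\tag{4.4}$$

**Lemma 4.2.** *Suppose $m\ge1$ and $f_z(y)\le C_0(1+|y|)^q$ with $0\le q<2s$. If $r_1$ is large in terms of $C_0,q,s,d$, then $\nu_z$ violates (3.4) with probability at most $2e^{-mr_1}$.*

**Proof.** Taking $p=1_{B_{4\rho}}$ in (4.4) gives, for large $\rho$,

$$\Pr\{\nu_z(B_{4\rho})>\delta\rho^{2s+d}\}\le\exp\big(-m(\delta\rho^{2s+d}-C\rho^{q+d})\big)\le e^{-m\rho}.$$

Sum over $\rho=2^kr_1$, $k\ge0$. ∎

Unless another level is specified, we take $\tau=f(z)$ and write $\ell(z)$, $m(z)$. A sequence of finite nonrandom sets $A_N\subset\{f>0\}$ is *admissible* if the following hold uniformly in $z\in A_N$:

- $m(z)\to\infty$;
- $f_z\to1$ uniformly on compact sets;
- $f_z(y)\le C_0(1+|y|)^q$ for fixed $C_0$ and $0\le q<2s$.

The second condition ensures that the rescaled domains exhaust $\mathbb R^d$.

**Proposition 4.3.** *Let $A_N$ be admissible.*

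*(i) If $\sum_{z\in A_N}e^{-\beta m(z)}\to0$ for some $\beta<I_*$, then w.h.p. $v>0$ on all the balls $\overline B_{\ell(z)}(z)$, $z\in A_N$.*

*(ii) Suppose that $m(z)\sim m_N$ uniformly, that $\log\#A_N\ge\beta m_N$ for some $\beta>I_*$, and that for each $R$ the balls $B_{R\ell(z)}(z)$ are eventually disjoint. Then, for some fixed $R$, w.h.p. $Z$ meets one of these balls.*

**Proof.** (i) Lemma 4.2, with $r_1>\beta$, shows that w.h.p. every $\nu_z$ satisfies (3.4). Fix $\beta'\in(\beta,I_*)$. For each $p\in C_c$, (4.4) gives

$$\Pr\{\Lambda_p(\nu_z)>\beta'\}\le e^{-m(z)(\beta'-o(1))}$$

uniformly in $z$. So w.h.p. $\Lambda_p(\nu_z)\le\beta'$ for all $z\in A_N$. Choose $p_1,p_2,\dots$ so that every member of $C_c$ is a uniform limit of some of them with supports in one ball.

Suppose (i) fails. For each $j$ we can then select a sample size $N_j\ge j$, a sample and a centre $z_j$ such that:

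- $|\lambda-1|<1/j$ and (3.4) holds;
- $\Lambda_{p_i}(\nu_{z_j})\le\beta'$ for $i\le j$;
- $V_{z_j}$ has a zero in $\overline B_1$.

By (3.4), a subsequence of these measures converges vaguely. Its limit $\nu$ has $I(\nu)\le\beta'$ by (3.1). Lemma 3.1 yields a profile $(V,\nu)$ with a zero, contrary to $\beta'<I_*$.

(ii) Discard centres until $\#A_N=\lceil e^{\beta m_N}\rceil$. With $r_1>\beta$ large, w.h.p. every $\nu_z$ again satisfies (3.4). Disjointness gives $m_N\#A_N\le CN$, so $m_N=O(\log N)$. Take $\nu'$ and $O$ from Proposition 3.4, and choose $R$ with $O\subset B_R$.

Fix an integer $j$ and divide $[-j,j)^d$ into cubes $Q$ of side $1/j$. Let $E_z$ be the event that each $z+\ell(z)Q$ contains exactly $\lfloor m(z)\nu'(Q)\rfloor$ sample points. The prescribed counts and the expected counts are $O(\log N)$. Hence the multinomial probabilities of $E_z$ and of $E_z\cap E_{z'}$ equal the corresponding products of Poisson probabilities, up to a uniform factor $1+o(1)$. In particular,

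$$\Pr(E_z\cap E_{z'})=(1+o(1))\Pr(E_z)\Pr(E_{z'})\qquad(z\ne z').$$

Stirling's formula and Jensen's inequality give

$$-\frac{\log\Pr(E_z)}{m_N}=\sum_Q|Q|\,\Phi\Big(\frac{\nu'(Q)}{|Q|}\Big)+o(1)\le I(\nu')+o(1).$$

Thus $\sum_z\Pr(E_z)\to\infty$, and by Chebyshev's inequality some $E_z$ occurs w.h.p.

Suppose (ii) fails. For each $j$ select a sample size with $m_N\ge j^{2d+1}$, a sample and a centre $z_j$ such that $|\lambda-1|<1/j$, (3.4) holds, $E_{z_j}$ occurs at resolution $j$, and $Z$ misses $B_{R\ell(z_j)}(z_j)$. Then $\nu_{z_j}\to\nu'$ vaguely. Any open set with closure in $O$ is eventually covered by cubes inside $O$, and these contain no rescaled sample points. On that set $LV_{z_j}+\lambda=0$. Lemma 3.1 now yields a profile $(U,\nu')$ with $\sigma_U(O)=0$, contrary to Proposition 3.4. ∎

For a compact set $K$ put

$$\Gamma_N(K)=\frac{I_*\,Nh^d\,(\min_Kf)^{1+d/(2s)}}{\log N}.$$

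**Theorem 4.4.** *Assume (4.1) and that $f$ is bounded. Let $K\subset\Omega$ be the compact closure of a nonempty open set, and let $f$ be continuous and positive near $K$. If $\liminf\Gamma_N(K)>1$, then w.h.p. the estimate is positive on $K$. If $\limsup\Gamma_N(K)<1$, then w.h.p. it has extra knots in $K$.*

**Proof.** Any sequence of finite subsets of $K$ is admissible. In the first case, cover $K$ by $O(h^{-d})=o(N)$ balls $B_{\ell(z)}(z)$ centred in $K$. For some $\beta<I_*$ we eventually have $\beta m(z)\ge\log N$ at every centre, so Proposition 4.3(i) applies.

In the second case, choose an interior point $z_0$ of $K$ with $\limsup I_*m(z_0)/\log N<1$. Here $h^{-d}\ge cN/\log N$. The ball of radius $1/\log N$ about $z_0$ therefore contains $N^{1-o(1)}$ points separated by $h\log N$. Apply Proposition 4.3(ii) to them. ∎

For densities with tails the same constant matters even when $\alpha$ is fixed. Define

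$$k_N=(Nh^{-2s})^{d/(2s+d)},\qquad\tau_N=\Big(\frac{\log k_N}{I_*Nh^d}\Big)^{2s/(2s+d)}.$$

**Theorem 4.5.** *Let $\Omega=\mathbb R^d$. Let $f$ be positive and $C^1$, with*

$$f(x)\le Ce^{-|x|^c},\qquad|\nabla\log f(x)|\le C(1+|x|)^C.$$

*Suppose $h=O(N^{-c})$ and $Nh^d/\log N\to\infty$. For each $\varepsilon\in(0,1)$, w.h.p. the estimate is positive on $\{f\ge(1+\varepsilon)\tau_N\}$ and has extra knots in $\{f\ge(1-\varepsilon)\tau_N\}$.*

**Proof.** We have $\log k_N\asymp\log N$, $\tau_N\to0$, and eventually $\tau_N\ge2/N$. With $\ell_N=h\tau_N^{1/(2s)}$, the definitions give

$$\ell_N^{-d}=k_N^{1+o(1)},\qquad m(z)=\Big(\frac{f(z)}{\tau_N}\Big)^{1+d/(2s)}\frac{\log k_N}{I_*}.\tag{4.5}$$

The set $S_N=\{f\ge\tau_N/2\}$ lies in a ball of radius $(\log N)^C$. Hence, with $\rho=(\log N)^{-C_1}$ and $C_1$ large, $f/f(z)\to1$ on $B_\rho(z)$, uniformly in $z\in S_N$. For $|y|\ge\rho/\ell(z)$,

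$$f_z(y)\le C\big(h/\ell(z)\big)^{2s}\le C|y|^q$$

if $q<2s$ is close enough to $2s$, because $h=O(N^{-c})$ and $\ell(z)\ge N^{-2}$. So finite subsets of $S_N$ are admissible.

The set $\{f\ge(1+\varepsilon)\tau_N\}$ can be covered by at most $k_N^{1+o(1)}$ balls of radius $\ell_N\le\ell(z)$ centred in it. By (4.5), Proposition 4.3(i) applies.

Next choose $z_N$ with $f(z_N)=(1-\varepsilon/2)\tau_N$. The ball $B_{\rho/2}(z_N)$ contains $k_N^{1-o(1)}$ points separated by $\ell_N\log N$. By (4.5), Proposition 4.3(ii) gives extra knots in $B_\rho(z_N)$ w.h.p. ∎

## 5. The Estimate on a Finite Interval.

Let $d=1$ and, after a translation, $\Omega=(0,b)$. The estimate vanishes at the endpoints, so uniform convergence cannot exclude nearby zeros. The next two results supply what is missing.

**Proposition 5.1.** *Let $0\le\gamma<s$. Let $V\ge0$ be continuous on $(0,\infty)$, with*

$$LV+1\ge0,\qquad V(LV+1)=t^\gamma\,dt,\qquad V(t)=O(t^\gamma)\ \text{ as }t\to\infty.$$

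*Then $V>0$, and $V$ is not $O(t^{s+1})$ as $t\to0$.*

**Proof.** Put $g=t^\gamma$. The equation shows that the zeros of $V$ form a null set and that $g/V$ is locally integrable. Since $V^{(2s)}$ is a measure, $V$ is locally Lipschitz, and so it can have no zero. Thus $V$ is smooth and $LV+1=g/V$.

Suppose $V=O(t^{s+1})$ at the origin. Let $\zeta$ be a cutoff at scale $r$, equal to one on $[r,2r]$ and supported in $[r/2,4r]$. If $\gamma=0$, testing the equation with $\zeta$ gives $cr^{-s}\le C(r+r^{2-s})$, which fails for small $r$. We may therefore assume $\gamma>0$. Define

$$\mathcal E(r)=\sum_{j=0}^sr^{2j-2s-1}\int_r^{2r}|V^{(j)}|^2.$$

For small $r$, testing with $\zeta^{2s}V$ and using (2.3) gives $\int_r^{2r}|V^{(s)}|^2\le C(r^{\gamma+1}+r^3)$. For large $r$, put $w=V-g$, so that $Lw+w/V=-Lg$. Testing with $\zeta^{2s}w$ gives

$$\int_r^{2r}\Big(|w^{(s)}|^2+\frac{w^2}V\Big)\le Cr^{2\gamma-2s+1}.\tag{5.1}$$

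By interpolation of the intermediate derivatives, $\mathcal E(r)\to0$ both as $r\to0$ and as $r\to\infty$.

Put $u=V/g$ and $\Psi=g(u-1-\log u)$. Then $0\le\Psi\le w^2/V$. Since $LV=1/u-1$ and $V'-\gamma V/t=gu'$,

$$\Big(V'-\frac{\gamma V}t\Big)LV=-\Psi'+\frac{\gamma\Psi}t.\tag{5.2}$$

Let $\xi$ be a smooth cutoff that increases from $0$ to $1$ on $[r,2r]$, equals $1$ on $[2r,R]$, and decreases to $0$ on $[R,2R]$, with $|\xi^{(j)}|\le C_jt^{-j}$. Multiply (5.2) by $\xi^2$ and integrate. By (5.1) and the sign of $\xi'$ on $[r,2r]$, the right side becomes

$$\int(\xi^2)'\Psi+\gamma\int\frac{\xi^2\Psi}t\ge\gamma\int_{2r}^R\frac\Psi t-CR^{2\gamma-2s}.$$

With $Y=\xi V$, the left side becomes

$$\int\Big(Y'-\frac{\gamma Y}t\Big)LY+O\big(\mathcal E(r)+\mathcal E(R)\big).$$

Indeed, the discrepancy consists of terms $\int c_{ij}V^{(i)}V^{(j)}$ with $i+j\le2s$. Each $c_{ij}$ is supported in the two transition intervals and satisfies $|c_{ij}^{(k)}|\le Ct^{i+j-2s-1-k}$. Integration by parts reduces these terms to ones with $i,j\le s$.

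Now $\int Y'LY=0$, and with $\phi=Y/t$,

$$\int\frac{YLY}t=\int\phi^{(s)}\big(t\phi^{(s)}+s\phi^{(s-1)}\big)=\int t\,|\phi^{(s)}|^2\ge0.$$

Letting $r\to0$ and $R\to\infty$ gives $\int_0^\infty\Psi/t\le0$. Hence $V=t^\gamma$, which is not $O(t^{s+1})$. ∎

**Lemma 5.2.** *Let $V\in H^s_{\rm loc}(\mathbb R)$ vanish on $(-\infty,0]$. Suppose that $0\le V\le M$ and $\sigma=LV+\lambda\ge0$ on $(0,3)$, where $0\le\lambda\le1$. If $V(t_0)=0$ for some $t_0\in(0,1)$, then $V(t)\le C(M)t^{s+1}$ on $[t_0,1]$.*

**Proof.** Taylor's formula gives $V(t)=O(t^{s-1/2})$. Test $\sigma$ with $y^s$ times a cutoff that rises on $[1/n,2/n]$ and falls within $(2,3)$. The contribution of $[1/n,2/n]$ is $O(n^{-1/2})$, so letting $n\to\infty$ gives $\int_{(0,2)}y^s\,d\sigma\le C(M)$.

The kernel

$$G(t,y)=\frac{t^s}{((s-1)!)^2}\int_0^1(1-u)^{s-1}(y-tu)_+^{s-1}\,du$$

satisfies $L_tG=\delta_y$ and $0\le G\le\min(t^{s-1}y^s,\,t^sy^{s-1})$. Therefore $T(t)=\int_{(0,2)}G(t,y)\,d\sigma(y)$ is bounded by $C(M)$ on $(0,2)$. It is $o(t^{s-1})$ at the origin by dominated convergence.

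On $(0,2)$ we have $L(V-T)=-\lambda$. So $V-T$ is a polynomial of degree at most $2s$, bounded by $C(M)$, which is $o(t^{s-1})$ at the origin. It equals $t^s\pi(t)$ for a polynomial $\pi$ with $|\pi'|\le C(M)$ on $[0,1]$. The formula for $G$ shows that $T(t)/t^s$ is nonincreasing. Hence $V(t)/t^s\le C(M)(t-t_0)$ on $[t_0,1]$. ∎

For the converse direction, let $F$ be the distribution function of $f$.

**Lemma 5.3.** *Let $M>1$, and let $\rho_N\in(0,b)$ satisfy $Mh^{2s}F(t)\le\delta(t/2)^{2s+1}$ for all $t\ge\rho_N$. With probability at least*

$$(1-F(\rho_N))^N(1-1/M)-o(1),$$

*the estimate vanishes on $(0,\rho_N/2)$ and has extra knots.*

**Proof.** Daniels' theorem [3] states that the empirical distribution function of a sample from a continuous law lies everywhere below $M$ times the true one with probability $1-1/M$. Conditionally on there being no sample point in $(0,\rho_N]$, the points are independent with a continuous distribution function bounded by $F$. So, with the stated probability, that interval is empty, $P_N(0,t]\le MF(t)$ for all $t$, and $\lambda\ge\frac12$.

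Apply Lemma 2.3 to $V=h^{2s}v$ and $\nu=h^{2s}P_N$ at a point $y\in(0,\rho_N/2)$. For $r\le\rho_N/2$ we have $\nu(B_r(y))=0$. For larger $r$ we have $\nu(B_r(y))\le Mh^{2s}F(2r)\le\delta r^{2s+1}$. Letting $r_0\to0$ gives $v(y)=0$. On this interval $\mu=\lambda\,dt\ne0$. ∎

We now consider densities

$$f(t)=t^{\gamma_1}(b-t)^{\gamma_2}f_0(t),\qquad\gamma_1,\gamma_2\ge0,\qquad\gamma=\max(\gamma_1,\gamma_2),\tag{5.3}$$

where $f_0$ is continuous and positive on $[0,b]$.

**Theorem 5.4.** *Assume (4.1) and (5.3).*

*(i) Let $\gamma=0$. If $\liminf\Gamma_N([0,b])>1$, then w.h.p. the estimate is positive on $(0,b)$. If $\limsup\Gamma_N([0,b])<1$, then w.h.p. it has extra knots.*

*(ii) Let $0<\gamma<s$, and put $m_N^*=Nh^{2s(\gamma+1)/(2s-\gamma)}$. If $m_N^*\to\infty$, then w.h.p. the estimate is positive on $(0,b)$. Otherwise the probability of extra knots does not tend to zero, and it tends to one if $m_N^*\to0$.*

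*In the two positive cases the estimate is w.h.p., on the whole interval, a spline of degree $2s$ and class $C^{2s-2}$ whose knots are exactly the sample points.*

**Proof.** By symmetry it suffices to prove positivity on $(0,b/2]$. Write $f(t)\sim c_0t^{\gamma_1}$ at the origin. Use (4.3) with

$$z=0,\qquad\ell_0=(c_0h^{2s})^{1/(2s-\gamma_1)},\qquad\tau=c_0\ell_0^{\gamma_1},\qquad m_0=c_0N\ell_0^{\gamma_1+1}.$$

In both positive cases $m_0\to\infty$. The mean density of $\nu_0$ is at most $Ct^{\gamma_1}$ on $(0,\infty)$ and tends to $t^{\gamma_1}$ there. For $p\in C_c$, the variance of $\int p\,d\nu_0$ is $O(1/m_0)$. Thus $\nu_0\to t^{\gamma_1}1_{t>0}\,dt$ vaguely in probability. By Lemma 4.2, (3.4) holds w.h.p.

We claim that, for each fixed $R$, w.h.p. $v>0$ on $(0,R\ell_0]$. If not, select samples as in Proposition 4.3 for which $\lambda\to1$, the measures converge and satisfy (3.4), and the rescaled estimates have zeros $t_j\in(0,R]$ tending to some $t_*$. Lemma 3.1, with $X=(0,\infty)$, gives a limit $V$. Applying (3.5) with $r_0=Cy^{\gamma_1/(2s)}$ shows that $V(y)=O(y^{\gamma_1})$ at infinity, so Proposition 5.1 applies. If $t_*>0$, then $V(t_*)=0$. If $t_*=0$, Lemma 5.2 gives $V=O(t^{s+1})$. Both are impossible, and the claim follows.

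By a diagonal argument the claim remains true for some sequence $R_N\to\infty$ with $R_N\ell_0\to0$. Uniformly on $[R_N\ell_0,b/2]$,

$$\ell(z)\asymp\ell_0(z/\ell_0)^{\gamma_1/(2s)}=o(z),\qquad m(z)\ge c\,m_0(z/\ell_0)^{\gamma_1}.$$

Let $A_N$ be a grid in this interval whose mesh is a small fixed multiple of $\ell_0$. It is admissible with $q=\gamma_1$, and the balls $B_{\ell(z)}(z)$ cover the interval.

If $\gamma_1>0$, then for every $\beta>0$,

$$\sum_{z\in A_N}e^{-\beta m(z)}\le C\sum_{j\ge1}e^{-c\beta m_0j^{\gamma_1}}\to0.$$

If $\gamma_1=0$, there are $O(1/h)=o(N)$ centres, and $\liminf\Gamma_N([0,b/2])>1$. In (i) this is part of the hypothesis. In (ii) it holds because $m_N^*\to\infty$ forces $Nh\ge N^c$. The sum again tends to zero for some $\beta<I_*$. Proposition 4.3(i) completes the proof of positivity, and the description of the spline follows from Proposition 2.2 and Lemma 4.1.

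The negative part of (i) is Theorem 4.4 on a sufficiently large compact subinterval. For (ii), we may assume $\gamma=\gamma_1$. Since $F(t)\le Ct^{\gamma+1}$, Lemma 5.3 applies with $\rho_N=R\ell_0$ when $R$ is large in terms of $M$. Moreover $NF(\rho_N)\le C_Rm_N^*$. Along a subsequence on which $m_N^*$ is bounded, the probability of extra knots is therefore bounded away from zero. If $m_N^*\to0$, its lower limit is at least $1-1/M$ for every $M$. ∎

The last theorem includes the estimator of [5], for which $\alpha=1$.

**Theorem 5.5.** *Let $\Omega=(0,b)$ and let $\alpha>0$ be fixed.*

*(i) For a density of the form (5.3), the probability that the estimate is a spline with knots exactly at the sample points tends to one if and only if $\gamma<s-\frac12$. It tends to zero if $\gamma>s-\frac12$.*

*(ii) For every density $f\in H_0^s(0,b)$, w.h.p. the estimate vanishes on an interval adjoining each endpoint and has extra knots.*

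**Proof.** Here $h^{2s}=2\alpha/N$. If $\gamma=0$, then $\Gamma_N([0,b])\to\infty$. If $0<\gamma<s$, then

$$m_N^*\asymp N^{(2s-1-2\gamma)/(2s-\gamma)}.$$

Theorem 5.4 therefore settles (i) for $\gamma\le s-\frac12$.

If $\gamma=\gamma_1>s-\frac12$, then $F(t)=o(t^{s+1/2})$. The same holds for $f\in H_0^s$, because $f(t)\le Ct^{s-1/2}\|f^{(s)}\|_{L^2(0,t)}$. In either case take $\rho_N=RN^{-2/(2s+1)}$. Then $NF(\rho_N)\to0$, and for $t\ge\rho_N$,

$$\frac{h^{2s}F(t)}{t^{2s+1}}\le\frac{C}{Nt^{s+1/2}}\le CR^{-s-1/2}.$$

So Lemma 5.3 applies for every $M$ once $R$ is large. Letting $M\to\infty$ gives the assertions at the left endpoint, and reflection gives them at the right. ∎

**Remark.** We make no claim about positivity near the boundary when $d\ge2$, about the critical case $\Gamma_N\to1$, or about the threshold for varying $\alpha$ when $\gamma\ge s$.
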